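# Generic Uniqueness in Linear Semi-Infinite Optimization. A Short Proof

Claude

*Autonomous unpublished manuscript*

A short proof is given of a theorem of Christov and Todorov. It concerns linear optimization problems in $n$ variables whose constraints depend continuously on an index from a compact Hausdorff space with at least $n$ points, and it says that the uniquely solvable problems contain an open and dense subset of the solvable ones. The proof consists of one contraction mapping and two explicit perturbations.

## 0. Introduction

Let $n\ge 1$ and let $T$ be a compact Hausdorff space with $|T|\ge n$. Denote by $\theta$ the space of triples $\sigma=(B,b,p)$, where $B:T\to R^n$ and $b:T\to R$ are continuous and $p\in R^n$. It is normed by $\|\sigma\|=\|B\|_\infty+\|b\|_\infty+\|p\|$, with the Euclidean norm in $R^n$. A triple is identified with the problem

$$\sigma:\quad \min\{\langle p,x\rangle:\ \langle B(t),x\rangle\ge b(t)\ \text{ for all } t\in T\}.$$

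Let $L$ be the set of problems that have a solution, and $LU$ the set of those that have exactly one. A solution $x$ is *strongly unique* if, for some $c>0$, every feasible $y$ satisfies $\langle p,y-x\rangle\ge c\|y-x\|$.

G. Christov and M. Todorov [1, Theorem 5.6] showed that $LU$ contains an open and dense subset of $L$. They study cones of feasible directions, derive optimality conditions under the Slater condition, and distinguish two kinds of extreme points. For openness they quote G. Nürnberger's characterization of stable strong uniqueness [2] (see also [3, Theorem 3]). Later M. Goberna, M. López and M. Todorov [4] proved an analogous result for strong uniqueness, with an arbitrary index set, bounded $B$ and no continuity requirement. I know only the statement of that result, so the comparison of proofs made here is with [1].

The proof below uses neither the Slater condition, nor the Karush–Kuhn–Tucker theorem, nor Nürnberger's theorem. For openness, the solution of each nearby problem is constructed as a fixed point. It comes with $n$ active constraints that show at once that it is optimal and unique. For density, we work at a single solution of the given problem, with no preliminary reduction to problems of full rank or with a Slater point.

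The plan of making almost active constraints active, and then relaxing the unwanted ones, is taken from [1, Theorems 5.4 and 5.6]. The second case of Lemma 2.1 is a variant of [1, Theorem 2.6]. The statement of Proposition 1.2 is a special case of Nürnberger's sufficient condition, and the contraction used to prove it is modelled on the usual proof of the inverse function theorem.

Besides Banach's contraction principle and Urysohn's lemma, only three textbook facts are needed [5, §§11, 17, 18]. Here $\operatorname{cone}W$ is the convex cone generated by $W\subset R^n$.

1. *Separation.* If $\langle p,h\rangle\ge0$ whenever $\langle w,h\rangle\ge 0$ for all $w\in W$, then $p\in\overline{\operatorname{cone}}\,W$.
2. *Carathéodory's theorem.* Each vector of $\operatorname{cone}W$ is a nonnegative combination of at most $n$ vectors of $W$.
3. A nonempty closed convex subset of $R^n$ contains a line or has an extreme point.

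## 1. Existence and uniqueness near a regular problem

The *slack* of $\sigma$ is the function $s(t,x)=\langle B(t),x\rangle-b(t)$. The index $t$ is *active* at $x$ if $s(t,x)=0$. The data and the slack of a problem $\sigma'$ are written $B',b',p',s'$, and similarly for other marks. For all $t\in T$ and $x,y\in R^n$,

$$|s'(t,y)-s(t,x)|\le\|B'\|_\infty\|y-x\|+(1+\|x\|)\,\|\sigma'-\sigma\|.\tag{1}$$

**1.1. Definition.** *The problem $\sigma$ is called regular if there are $x\in R^n$, $t_1,\dots,t_n\in T$ and $\delta>0$ such that*

a) *the vectors $a_i=B(t_i)$ form a basis of $R^n$ in which $p$ has positive coordinates;*

b) *$s(t_i,x)=0$ for all $i$, and $s(t,x)\ge\delta\min_i\|B(t)-a_i\|$ for all $t\in T$.*

**1.2. Proposition.** *If $\sigma$ is regular, then every $\sigma'\in\theta$ sufficiently close to $\sigma$ has a strongly unique solution.*

Proof. Let $u_1,\dots,u_n$ be the basis dual to $a_1,\dots,a_n$, so that $y=\sum_i\langle a_i,y\rangle u_i$ for all $y$. Choose $\eta>0$ so small that $2\eta\sum_i\|u_i\|\le 1/2$, and that any vectors $a_i'$ with $\|a_i'-a_i\|\le2\eta$ form a basis in which any $p'$ with $\|p'-p\|\le\eta$ has positive coordinates. This is possible by a) and the continuity of matrix inversion. The set

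$$T_i=\{t\in T:\|B(t)-a_i\|\le\eta\}$$

is compact and contains $t_i$. By b),

$$\min_{t\in T_i}s(t,x)=0,\qquad s(t,x)\ge\delta\eta\quad\text{for }t\notin T_1\cup\dots\cup T_n.\tag{2}$$

For $\|\sigma'-\sigma\|\le\eta$ define $F:R^n\to R^n$ by

$$F(y)=y-\sum_{i=1}^n\Big(\min_{t\in T_i}s'(t,y)\Big)u_i=\sum_{i=1}^n\Big(\max_{t\in T_i}\big[\langle a_i-B'(t),y\rangle+b'(t)\big]\Big)u_i .$$

On $T_i$ we have $\|a_i-B'(t)\|\le2\eta$, so each maximum is a $2\eta$-Lipschitz function of $y$. Hence $F$ is a contraction with constant $1/2$. Since the $u_i$ are independent, its fixed point $x'$ satisfies

$$\min_{t\in T_i}s'(t,x')=0,\qquad i=1,\dots,n.\tag{3}$$

From $\|x'-x\|\le\frac12\|x'-x\|+\|F(x)-x\|$, together with (1) and (2), we get

$$\|x'-x\|\le2\|F(x)-x\|\le2(1+\|x\|)\,\|\sigma'-\sigma\|\sum_i\|u_i\|.$$

So, for $\sigma'$ close enough to $\sigma$, (1) and (2) give $s'(t,x')>0$ for all $t\notin T_1\cup\dots\cup T_n$. In view of (3), $x'$ is then feasible for $\sigma'$.

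Let the $i$-th minimum in (3) be attained at $t_i'$, and put $a_i'=B'(t_i')$. By the choice of $\eta$, the $a_i'$ form a basis and $p'=\sum_i\alpha_i'a_i'$ with all $\alpha_i'>0$. If $y$ is feasible for $\sigma'$, then $\langle a_i',y-x'\rangle=s'(t_i',y)\ge0$, and therefore

$$\langle p',y-x'\rangle=\sum_{i=1}^n\alpha_i'\,|\langle a_i',y-x'\rangle| .$$

The right-hand side is a norm of $y-x'$. All norms on $R^n$ are equivalent, so $x'$ is a strongly unique solution of $\sigma'$. ∎

## 2. Almost active constraints

For a feasible point $x$ of $\sigma$ and $\varepsilon>0$ put

$$E(x)=\{t\in T:\ s(t,x)\le\varepsilon(1+\|x\|)\}.$$

Outside $E(x)$ the slack at $x$ exceeds $\varepsilon$, and $B$ is bounded. Hence

$$\text{a point $y$ close enough to $x$ is feasible if } s(t,y)\ge0\text{ for all }t\in E(x).\tag{4}$$

**2.1. Lemma.** *If $\sigma\in L$ and $\varepsilon>0$, then $\sigma$ has a solution $x$ with $|E(x)|\ge n$.*

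Proof. The solution set is nonempty, closed and convex. Suppose that it contains a line. On this line each function $s(t,\cdot)$ is affine and nonnegative, hence constant. So any $n$ given indices belong to $E(x)$ when $x$ is far enough along the line.

Otherwise let $x$ be an extreme point of the solution set. If $|E(x)|<n$, some $h\ne0$ is orthogonal to all $B(t)$, $t\in E(x)$. By (4), both points $x\pm\lambda h$ are feasible for small $\lambda>0$. Their midpoint is a solution, so both are solutions, which contradicts the choice of $x$. ∎

**2.2. Lemma.** *Let $\sigma\in L$ and $\varepsilon>0$. There are a problem $\tilde\sigma\in\theta$ with $\|\tilde\sigma-\sigma\|<3\varepsilon$, a feasible point $x$ of $\tilde\sigma$, distinct indices $t_1,\dots,t_n$ and numbers $\alpha_1,\dots,\alpha_n>0$ such that*

$$\tilde s(t_i,x)=0\quad(i=1,\dots,n),\qquad \tilde p=\sum_{i=1}^n\alpha_i\tilde B(t_i).$$

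Proof. Take $x$ from Lemma 2.1, write $E=E(x)$, and choose a unit vector $v$ with $\langle v,x\rangle=\|x\|$. Put

$$\varphi(t)=\min\Big\{\varepsilon,\ \frac{s(t,x)}{1+\|x\|}\Big\},\qquad\tilde B=B-\varphi v,\qquad\tilde b=b+\varphi .$$

The function $\varphi$ is continuous and $0\le\varphi\le\varepsilon$, so $B$ and $b$ each move by at most $\varepsilon$. The new slack is

$$\tilde s(t,y)=s(t,y)-\varphi(t)\,(1+\langle v,y\rangle).$$

Thus $\tilde s(\cdot,x)$ is nonnegative on $T$ and vanishes on $E$. Also $s(t,y)\ge\tilde s(t,y)$ whenever $\|y-x\|\le1$.

Suppose that $\langle\tilde B(t),h\rangle\ge0$ for all $t\in E$. For small $\lambda>0$ and all $t\in E$,

$$s(t,x+\lambda h)\ge\tilde s(t,x+\lambda h)=\lambda\langle\tilde B(t),h\rangle\ge0 .$$

By (4), $x+\lambda h$ is feasible for $\sigma$. Since $x$ solves $\sigma$, we get $\langle p,h\rangle\ge0$. Separation now gives $p\in\overline{\operatorname{cone}}\,\tilde B(E)$.

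By Carathéodory's theorem, some nonnegative combination of at most $n$ vectors $\tilde B(t)$, $t\in E$, is at distance less than $\varepsilon$ from $p$. Since $|E|\ge n$, we can add terms with zero coefficients until exactly $n$ distinct indices of $E$ occur. Increasing all the coefficients slightly gives the required $\tilde p$, with $\|\tilde p-p\|<\varepsilon$. ∎

## 3. Generic uniqueness of the solution

**3.1. Theorem.** *Let $T$ be a compact Hausdorff space with $|T|\ge n$. Then $LU$ contains a set which is open in $\theta$ and dense in $L$, and all of whose members have a strongly unique solution.*

Proof. Let $G\subset LU$ be the interior in $\theta$ of the set of problems with a strongly unique solution. By Proposition 1.2, $G$ contains every regular problem. It is therefore enough to show that the problem $\tilde\sigma$ of Lemma 2.2 is a limit of regular problems.

Let $e_1,\dots,e_n$ be the standard basis of $R^n$. The $t_i$ are distinct, so Urysohn's lemma gives a continuous $C:T\to R^n$ with $C(t_i)=e_i$. For $\delta>0$ define $\sigma_\delta\in\theta$ by

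$$B_\delta=\tilde B+\delta C,\qquad p_\delta=\sum_{i=1}^n\alpha_iB_\delta(t_i),$$

$$b_\delta(t)=\tilde b(t)+\delta\langle C(t),x\rangle-\delta\min_i\|B_\delta(t)-B_\delta(t_i)\| .$$

Then $\sigma_\delta\to\tilde\sigma$ as $\delta\to0$. The determinant of the vectors $B_\delta(t_i)=\tilde B(t_i)+\delta e_i$ is a monic polynomial in $\delta$, so it is nonzero for all small $\delta>0$. This gives condition a) of Definition 1.1. Condition b) follows from

$$s_\delta(t,x)=\tilde s(t,x)+\delta\min_i\|B_\delta(t)-B_\delta(t_i)\|,$$

because $\tilde s(\cdot,x)$ is nonnegative and vanishes at each $t_i$. Hence $\sigma_\delta$ is regular for all small $\delta>0$. ∎

**Remark.** The assumption $|T|\ge n$, which is also made in [1], is necessary. If $|T|<n$, every solution lies on a line of solutions. Then $LU$ is empty, while $0\in L$.

**Remark.** The last perturbation in [1] uses a continuous function whose zeros are exactly $t_1,\dots,t_n$. Such a function need not exist when $T$ is not metrizable: in $[0,1]^I$ with $I$ uncountable, no nonempty finite set is a $G_\delta$. Measuring distances between the vectors $B(t)$, as above, avoids this difficulty.

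**Remark.** The same proof works in the setting of [4]. There $T$ is any set with $|T|\ge n$, $B$ is bounded, $b$ is arbitrary, and the topology is that of uniform convergence. Take $C=0$ outside $\{t_1,\dots,t_n\}$. In Proposition 1.2 replace minima and maxima by infima and suprema, which are finite by (1) and (2). For $a_i'$ take a cluster point of $B'(\tau_k)$, where $\tau_k\in T_i$ and $s'(\tau_k,x')\to0$. Every feasible $y$ satisfies $\langle B'(\tau_k),y-x'\rangle\ge-s'(\tau_k,x')$, so again $\langle a_i',y-x'\rangle\ge0$. Nothing else changes.
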